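# The Exact Moment Condition for Neural Network Tests of Neglected Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Artificial neural networks, quasi-likelihood ratio test, twofold identification problem, moment conditions, heavy tails, Gumbel distribution

## Abstract

The quasi-likelihood ratio (QLR) statistic for testing linearity against one hidden unit is known to converge under the null to the supremum of a squared Gaussian process. Existing results assume mixing data, many moments, and a nonzero low-order derivative of the activation at the origin. We obtain the limit for any number of hidden units and any non-polynomial analytic activation, with ergodicity in place of mixing. We then determine how many moments are needed. The activation and the width define an integer $K$. For random samples and linear autoregressions, with the usual sigmoidal activations, the limit holds if and only if the predictors have $2K$ moments. Otherwise the statistic diverges, even on a compact parameter space. For $q$ logistic units, $2K=4q+2$. For one unit and one IID predictor with regularly varying tails below the threshold, the statistic minus $2\log\log n$ has an explicit Gumbel limit.

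## 1 Introduction

A common way to check a linear regression is to ask whether the hidden units of an artificial neural network (ANN) improve its fit (Bierens (1990); Lee, White, and Granger (1993)). The test is nonstandard, because some parameters are unidentified under the null (Davies (1977); Hansen (1996)).

Cho, Ishida, and White (2011, CIW hereafter) observed that identification fails in two ways. A unit is inactive if its output weight is zero ("type 1") or if its input weights are zero ("type 2"). For one hidden unit, they showed that the QLR statistic keeps its type 1 limit under strengthened conditions. These include absolute regularity, eight or sixteen moments of the predictors, and $\Psi''(0)\neq0$, where $\Psi$ is the activation. White and Cho (2012) and Cho, Ishida, and White (2014) used sixth-order expansions to cover $\Psi''(0)=0\ne\Psi'''(0)$.

A related literature studies normalized score functions (Dacunha-Castelle and Gassiat (1999); Liu and Shao (2003)). Rynkiewicz (2013) applies this approach to networks with several redundant units. He permits adaptive biases and nonlinear nulls, but takes the output weights nonnegative and relies on a second-order expansion. Watanabe (2009) treats singularities of any order when the model is analytic as a map into an $L^p$ space, which here would require all moments of the predictors. Tuvaandorj (2026) justifies the bootstrap for one additional hidden unit, given a Donsker class of normalized scores. All these conditions are sufficient ones. They leave open how much the type 2 null really demands, and what happens when the demand is not met.

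We give three results. Theorem 1 extends the CIW limit to every width and every non-polynomial analytic activation, without mixing. Theorem 2 gives the moment threshold $2K$ for activations with bounded derivatives. It is exact for random samples and linear processes, and exact up to a logarithmic factor for general ergodic data. Under CIW's condition $\Psi''(0)\ne0$, with one unit, the threshold is four. Theorem 3 gives the null distribution beyond the threshold, where input weights near zero dominate the statistic.

Our divergence proof uses nearly orthogonal scores, an idea of Hartigan (1985) that Fukumizu (2003) applied to networks with unbounded weights. The Gumbel law is of the kind found by Darling and Erdős (1956), and for mixtures by Bickel and Chernoff (1993) and Liu and Shao (2004). In these network and mixture results the divergence comes from an unbounded parameter space. Here it comes from the tails of the predictors.

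Section 2 states the assumptions and results. Section 3 treats an autoregressive example and critical values, and Section 4 concludes. Proofs are in the Appendix.

## 2 The DGP and the Network Model

Let $Z_t:=(1,X_t')'$ and $U_t:=Y_t-E[Y_t|X_t]$. Our conditions on the data generating process (DGP) and the model are as follows.

**Assumption A1 (DGP):** *$\{(Y_t,X_t')'\in\mathbb R^{1+k}\}$ is strictly stationary and ergodic with finite second moments, and $E[Z_tZ_t']$ is positive definite. Further, $\sigma_*^2:=E[U_t^2]>0$ and $E[U_t|X_t,U_{t-1},X_{t-1},\dots]=0$.*

**Assumption A2 (Model):** *$\Psi:\mathbb R\to\mathbb R$ is analytic and not a polynomial. The set $\Delta\subset\mathbb R^k$ is compact and convex with $0\in\operatorname{int}\Delta$, and $\Lambda\subset\mathbb R$ has $0\in\operatorname{int}\Lambda$. For a fixed $q\ge1$, the model consists of the functions*
$$x\mapsto\alpha+x'\beta+\sum_{i=1}^q\lambda_i\Psi(x'\delta_i),\qquad(\alpha,\beta)\in\mathbf A\times\mathbf B,\quad\lambda_i\in\Lambda,\quad\delta_i\in\Delta.$$

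As in CIW, a fixed bias may be absorbed into $\Psi$. The null is
$$\mathcal H_0:\ E[Y_t|X_t]=\alpha^*+X_t'\beta^*\ \text{ a.s., for some }(\alpha^*,\beta^*)\in\operatorname{int}(\mathbf A\times\mathbf B).$$
Let $\hat\sigma^2_{n,0}$ and $\hat\sigma^2_{n,A}$ be the infima of the mean squared residual over the linear model and over the full model. The test statistic is
$$QLR_n:=n(1-\hat\sigma^2_{n,A}/\hat\sigma^2_{n,0}).$$

Only the nonlinear part $\phi(u):=\Psi(u)-\Psi(0)-\Psi'(0)u$ of the activation matters. Write $c_j:=\Psi^{(j)}(0)$ and
$$\mathcal E:=\{j\ge2:c_j\ne0\}=\{m_1<m_2<\cdots\}.$$

### 2.1 Asymptotic Null Distribution for Any Number of Hidden Units

Let $\mathcal N_q$ be the set of functions $g(x)=\sum_{i\le q}\lambda_i\phi(x'\delta_i)$ with $\lambda_i\in\mathbb R$ and $\delta_i\in\Delta$. Put $\|g\|:=\sup_{|x|\le1}|g(x)|$. Let $\mathcal S$ be the closure of $\{g\in\mathcal N_q:\|g\|=1\}$ under locally uniform convergence.

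For $q=1$, $\mathcal S$ consists of the normalized functions $\pm\phi(x'\delta)$, $\delta\ne0$, and the type 2 limits $\pm(x'd)^{m_1}$, $|d|=1$. For $q>1$, units can also merge and cancel at different rates. Our first lemma parameterizes all the resulting limits at once. Define
$$\ell(x):=\log\Big(e+|x|+\max_{0\le j\le q}\ \sup_{\delta\in\Delta}|\Psi^{(j)}(\pm x'\delta)|\Big),$$
where the maximum includes both signs if $q>1$, and only the plus sign if $q=1$.

**Lemma 1.** *Given A2, there are a compact Euclidean set $\Theta$, a jointly analytic function $(\theta,x)\mapsto g_\theta(x)$, and a constant $C$ such that $\mathcal S=\{g_\theta:\theta\in\Theta\}$ and*
$$|g_\theta(x)|\le e^{C\ell(x)},\qquad|g_\theta(x)-g_{\tilde\theta}(x)|\le e^{C\ell(x)}|\theta-\tilde\theta|.$$

Let $F(x):=1+|x|+\sup_{g\in\mathcal S}|g(x)|$.

**Assumption A3 (Covariance):** *For no $g\in\mathcal S$ is $g(X_t)$ a.s. an affine function of $X_t$.*

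**Assumption A4 (Moments):** *$E[(1+U_t^2)F(X_t)^2\ell(X_t)^2]<\infty$.*

Members of $\mathcal S$ are analytic and not affine, so A3 holds whenever the law of $X_t$ has an absolutely continuous component.

Let $g^*$ be $g$ minus its $L^2$ projection on the affine functions of $X_t$, and let $\|\cdot\|_p$ denote the $L^p(\mathbb P)$ norm. Let $\mathcal G$ be the centered Gaussian process with
$$E[\mathcal G(g)\mathcal G(\tilde g)]=\frac{E[U_t^2g^*(X_t)\tilde g^*(X_t)]}{\sigma_*^2\|g^*\|_2\|\tilde g^*\|_2}.$$

**Theorem 1.** *Given A1 to A4 and $\mathcal H_0$,*
$$QLR_n\Rightarrow\sup_{g\in\mathcal S}\mathcal G(g)^2<\infty.\tag{1}$$

This contains CIW's theorem 3(ii) and corollary 2, where $q=1$ and $m_1=2$. Their A6\*\* implies our A3. In their setting $F(x)\le C(1+|x|+\sup_{hd\in\Delta,|d|=1}|\partial_h^2\Psi(hx'd)|)$, which is in $L^4$ by their A8. Their conditions also give $U_t$ more than four moments and $\ell(X_t)$ all moments, so A4 follows from Hölder's inequality. For $\Psi=\exp$, Gaussian predictors, and homoskedastic errors, Lemma 1 gives A4 for every $q$.

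### 2.2 The Exact Moment Condition

Units with small input weights imitate polynomials, and the highest power they can imitate sets the threshold. Define the *degree* $K=K(\Psi,q)$ as the largest $j$ such that $s\mapsto s^j$ is a locally uniform limit of functions
$$s\mapsto\sum_{i=1}^q\lambda_i\phi(a_is),\qquad\lambda_i\in\mathbb R,\quad|a_i|\le1.\tag{2}$$

**Assumption A5 (Bounds):** *(i) $\Psi^{(j)}$ is bounded for each $j\ge1$; (ii) $E[U_t^2|X_t]$ is bounded and bounded away from zero.*

**Lemma 2.** *Given A2,*

*(i) $m_q\le K<\infty$, and $K$ depends on $\Psi$ only through $\mathcal E$;*

*(ii) $K=m_q$ if $q=1$, or if $\phi$ is even or odd, or if $m_q=q+1$;*

*(iii) if A5(i) also holds, then $|g(x)|\le C(1+|x|)^K$ and $|\nabla g(x)|\le C(1+|x|)^{K-1}$ for all $g\in\mathcal S$ and $x\in\mathbb R^k$.*

The next condition is used only for the last part of Theorem 2.

**Assumption A6 (Linear Process):** *(i) There are IID square-integrable vectors $\eta_t=(U_t,\zeta_t')'$, with $E[U_t|\zeta_t]=0$ and $E[U_t^2|\zeta_t]$ bounded, such that $X_t=\zeta_t+\sum_{j\ge1}A_j\eta_{t-j}$ for matrices satisfying $\sum_jj|A_j|<\infty$; (ii) $\Psi$ is definable in an o-minimal expansion of the real field.*

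Part (i) includes random samples ($A_j=0$) and stable autoregressions with IID innovations. Part (ii) holds for every activation in Table 1 below (Wilkie (1999)).

**Theorem 2.** *Given A1 to A3, A5, and $\mathcal H_0$,*

*(i) if $E|X_t|^{2K}=\infty$, then $QLR_n\to\infty$ in probability;*

*(ii) if $E[|X_t|^{2K}\log^2(e+|X_t|)]<\infty$, then (1) holds;*

*(iii) if A6 also holds, then (1) holds if and only if $E|X_t|^{2K}<\infty$.*

In case (i), any fixed critical value rejects a true null with probability tending to one, however small $\Lambda$ and $\Delta$ are.

### 2.3 Asymptotic Null Distribution When the Moment Condition Fails

We now take one unit, so that $K=m_1$, and find the law of the diverging statistic.

**Assumption A7 (Heavy Tails):** *(i) $k=q=1$, the data are IID, and $\Lambda$ is bounded; (ii) $E[U_t^2|X_t]=\sigma_*^2$, and $E[|U_t|^{r_0}|X_t]$ is bounded for some $r_0>2$; (iii) $H(x):=\mathbb P[|X_t|>x]$ is regularly varying with index $-\gamma$, where $2<\gamma<2m_1$, and $\mathbb P[X_t>x]/H(x)\to p\in[0,1]$; (iv) $\Psi'(u)$, $u\Psi''(u)$, and $u^2\Psi'''(u)$ are bounded.*

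Let $\mu(dx):=\gamma|x|^{-\gamma-1}\{p1_{x>0}+(1-p)1_{x<0}\}dx$. Let $\mathcal B:=\{1\}$ if $\phi$ is even or odd, and $\mathcal B:=\{1,-1\}$ otherwise. Define
$$\omega_\varepsilon:=\left\{\frac{\int x^2\phi'(\varepsilon x)^2\mu(dx)}{\int\phi(\varepsilon x)^2\mu(dx)}-\frac{\gamma^2}{4}\right\}^{1/2},\qquad\kappa:=\sum_{\varepsilon\in\mathcal B}\omega_\varepsilon.$$

**Theorem 3.** *Given A1 to A3, A7, and $\mathcal H_0$, we have $0<\kappa<\infty$ and, for every $x\in\mathbb R$,*
$$\mathbb P[QLR_n-2\log\log n\le x]\to\exp\Big\{-\frac{\kappa}{\pi\gamma}e^{-x/2}\Big\}.$$

The limit does not depend on $\Delta$ or $\Lambda$. As $\delta\to0$, the score process becomes stationary in $\log(1/|\delta|)$, and a sample of size $n$ resolves a stretch of it of length about $\gamma^{-1}\log n$. The maximum over this stretch dominates the contribution of any set bounded away from $\delta=0$.

For example, if $\Psi(u)=1/(1+u^2)$, both integrals are beta integrals and $\kappa=\{\gamma(4-\gamma)/12\}^{1/2}$. This vanishes at the threshold $\gamma=4$.

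## 3 A Modeling Exercise and Critical Values

### 3.1 An AR(1) Example

Table 1 follows from Lemma 2(ii). The exceptional shifts in its last row are the zeros of $\Psi^{(2)},\dots,\Psi^{(q+1)}$.

**Table 1: Moments Required with $q$ Hidden Units**

| Activation | $K$ | Moments $2K$ |
|---|---|---|
| Logistic, tanh, arctan, normal CDF $\Phi$ | $2q+1$ | $4q+2$ |
| $\log(1+e^u)$, $u\Phi(u)$ | $2q$ | $4q$ |
| Any of these shifted to $\Psi(c+\cdot)$, for $c$ outside a discrete set | $q+1$ | $2q+2$ |

Let $Y_t=\alpha^*+\beta^*Y_{t-1}+U_t$ be stationary, with $|\beta^*|<1$ and IID Student $t$ innovations having $\gamma>2$ degrees of freedom. Take $X_t=Y_{t-1}$. Theorem 2(iii) applies, so (1) holds exactly when $\gamma>2K$.

With five degrees of freedom, the statistic based on one logistic unit diverges, and a generic bias shift restores (1). With two units it diverges for every activation satisfying A2 and A5(i), since $K\ge q+1=3$.

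### 3.2 Simulating the Null Distribution

Critical values can be obtained without knowing whether Theorem 1 or Theorem 3 applies. In the spirit of Hansen (1996), draw IID $N(0,1)$ variables $\xi_t$ independently of the data. Let $QLR_n^\circ$ be the statistic computed from $(\xi_t,X_t)_{t\le n}$, with $(\alpha,\beta)$ unrestricted.

**Corollary 1.** *Given A1 to A3 and $\mathcal H_0$, suppose either that A7 holds, or that A4 holds and $E[U_t^2|X_t]=\sigma_*^2$. Then*
$$\sup_x\big|\mathbb P[QLR_n^\circ\le x\mid X_1,\dots,X_n]-\mathbb P[QLR_n\le x]\big|\to0\quad\text{in probability}.$$

## 4 Conclusion

The Gaussian-process limit of the QLR statistic needs neither mixing nor a nonzero derivative of prescribed order, and it holds at every width. The type 2 null does impose a moment condition, and the required order $2K$ grows with the width. When that condition fails, the limit fails too.

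Some questions remain. For general ergodic data, a factor $\log^2|X_t|$ separates our necessary and sufficient conditions. The Gumbel law is proved only for one unit and one IID predictor, and it excludes the boundary index $\gamma=2m_1$. Adaptive biases are not treated.

## Appendix: Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $P_n$ for the sample mean and $\nu_n(g):=n^{-1/2}\sum_{t\le n}U_tg(X_t)$. Let $\mathbf M$ be the residual projection matrix for the regressors $Z_t$. With $\mathbf g:=(g(X_t))_{t\le n}$ and $\mathbf U:=(U_t)_{t\le n}$, put
$$\begin{aligned}W_n(g)&:=n^{-1/2}\mathbf g'\mathbf{MU}=\nu_n(g^*)-P_n(g^*Z')P_n(ZZ')^{-1}\nu_n(Z),\\V_n(g)&:=n^{-1}\mathbf g'\mathbf{Mg}=P_n(g^{*2})-P_n(g^*Z')P_n(ZZ')^{-1}P_n(Zg^*).\end{aligned}\tag{3}$$
Let $T_n(g):=W_n(g)^2/\{\hat\sigma_{n,0}^2V_n(g)\}$, with $0/0:=0$.

Under the conditions of each theorem, $\nu_n(Z)=O_{\mathbb P}(1)$, $\hat\sigma^2_{n,0}\to\sigma_*^2$ in probability, and the null fit is the unrestricted least squares fit with probability tending to one. Adding the regressor $g$ lowers the sum of squares by $W_n(g)^2/V_n(g)$.

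We begin with a supplementary lemma.

**Lemma A1:** *Let $1\le n_1<\dots<n_q<j$ be integers, and let $R>0$. There is a $C$ such that, for all $\lambda\in\mathbb R^q$ and $b\in[0,R]^q$,*
$$\Big|\sum_i\lambda_ib_i^j\Big|\le C\max_{l\le q}\Big|\sum_i\lambda_ib_i^{n_l}\Big|.$$

**Proof of Lemma A1:** By continuity we may assume $b_1>\dots>b_q>0$. Up to sign, $\det[b_i^{n_l}]$ is the Vandermonde determinant times the Schur polynomial $s_\pi(b)$, where $\pi=(n_q-q+1,\dots,n_2-1,n_1)$. This polynomial is a sum of monomials indexed by the semistandard tableaux of shape $\pi$ (Macdonald (1995, chapter I)). Every entry in row $i$ is at least $i$, and one tableau has only $i$'s in row $i$ for each $i$. Hence
$$\prod_ib_i^{\pi_i}\le s_\pi(b)\le C\prod_ib_i^{\pi_i}.$$
In particular, the system $b_i^j=\sum_ly_lb_i^{n_l}$, $i\le q$, is nonsingular. Cramer's rule gives $y_l=\pm s_{\tilde\pi}(b)/s_\pi(b)$, where $\tilde\pi_i\ge\pi_i$ for all $i$. Thus $|y_l|\le C$. Multiply the $i$th equation by $\lambda_i$ and sum. ■

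**Proof of Lemma 1:** Let $\phi^+$ and $\phi^-$ be the even and odd parts of $\phi$. Choose $N$ so that each is either a polynomial of degree below $N$ or has at least $q$ nonzero Taylor coefficients of order below $N$. Let $J(g)$ be the largest absolute Taylor coefficient of $g$ at $0$ of order below $N$.

For $g\in\mathcal N_q$, the Taylor term of degree $j\ge2$ is $c_jp_j(x)/j!$, where $p_j(x):=\sum_i\lambda_i(x'\delta_i)^j$. Apply Lemma A1 with $b_i=|x'\delta_i|$, absorbing signs into $\lambda_i$. For each $j\ge N$ with the parity of a non-polynomial part, we get
$$\sup_{|x|=1}|p_j(x)|\le C_jJ(g).\tag{4}$$

A non-polynomial part $\phi^\pm(u)$ is a polynomial of degree below $N$ plus $u^{N_\pm}w_\pm(u^2)$. Here $N_\pm\in\{N,N+1\}$ has the corresponding parity, and $w_\pm$ is analytic near $[0,\infty)$. Put $z_i:=(x'\delta_i)^2$. We apply Newton's interpolation formula at these nodes, as in Kergin (1980) interpolation of ridge functions:
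$$g(x)=P(x)+\sum_\pm\sum_{l=0}^{q-1}w_\pm[z_1,\dots,z_{l+1}]\,P_l^\pm(x),\qquad P_l^\pm(x):=\sum_i\lambda_i(x'\delta_i)^{N_\pm}\prod_{r=1}^l(z_i-z_r).\tag{5}$$
Brackets denote divided differences, the first sum runs over the non-polynomial parts, and $P$ is the Taylor polynomial of $g$ of degree below $N$. Each $P_l^\pm$ is a homogeneous polynomial. Expanding its product and using (4) shows that its coefficients are at most $CJ(g)$ in absolute value.

If $q=1$, we replace (5) by $g(x)=P(x)w(x'\delta)$, where $w(u):=\phi(u)/u^{m_1}$ and $P(x):=\lambda(x'\delta)^{m_1}$. The same coefficient bound holds.

Let $\theta$ collect the polynomial coefficients and the $\delta_i$, now regarded as free variables, and let $g_\theta$ be the right side of the representation. The Hermite–Genocchi formula writes $w[z_1,\dots,z_{l+1}]$ as an average of $w^{(l)}/l!$ over convex combinations of the nodes. So $g_\theta(x)$ is jointly analytic.

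The parameters of networks with $J(g)=1$ have compact closure, and $J(g_\theta)=1$ on this closure. There $\|g_\theta\|$ is continuous and positive. Since $J(g)=0$ forces $g=0$, we obtain $J(g)\le C\|g\|$ on $\mathcal N_q$. The parameters of networks with $\|g\|=1$ therefore have a compact closure $\Theta$, and its image is $\mathcal S$.

Finally, $w_\pm$ and its first $q$ derivatives are bounded on $[0,1]$. For $z\ge1$ they are at most $C(1+\max_{j\le q}|\Psi^{(j)}(\pm\sqrt z)|)$ in absolute value. For $q=1$ we have $|w|+|w'|\le C(1+|\Psi|+|\Psi'|)$. As $\Delta$ is convex and contains $0$, both $g_\theta(x)$ and its $\theta$-gradient are bounded by $e^{C\ell(x)}$ on the convex hull of $\Theta$. ■

**Proof of Theorem 1:** We prove equicontinuity in (a), find the limit of $T_n$ in (b), and handle the parameter constraints in (c).

(a) For $p\ge2$, the squared $\ell^p$ norm $\psi$ on $\mathbb R^d$ satisfies $\psi(x+y)\le\psi(x)+\nabla\psi(x)'y+(p-1)\psi(y)$ (Dümbgen et al. (2010)). Taking $p=2+\log d$ gives, for martingale differences $e_t\in\mathbb R^d$,
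$$E\Big|\sum_te_t\Big|_\infty^2\le C\log(2d)\sum_tE|e_t|_\infty^2.\tag{6}$$

Let $\Theta_i\subset\Theta$ be an $\exp(-2^i)$-net with $\log|\Theta_i|\le C2^i$. If $|\theta-\tilde\theta|\le3\exp(-2^i)$, then Lemma 1 gives
$$|g_\theta-g_{\tilde\theta}|\le\min\{2F,\,3\exp(C\ell-2^i)\}\le C'2^{-i}F\ell.$$
For the last step, consider separately $C\ell\le2^{i-1}$ and $C\ell>2^{i-1}$. By (6) and A4, the maximum of $|\nu_n(g_\theta-g_{\tilde\theta})|$ over such pairs in $\Theta_i\cup\Theta_{i+1}$ has expectation at most $C2^{-i/2}$. Chaining through the nets gives, for all $n$,
$$E\sup_{|\theta-\tilde\theta|\le\exp(-2^i)}|\nu_n(g_\theta-g_{\tilde\theta})|\le C2^{-i/2}.$$

(b) Stationary ergodic square-integrable martingale differences obey the central limit theorem (Billingsley (1961)). The projection coefficients of $g_\theta$ are continuous in $\theta$. With (a), it follows that $\nu_n(g_\theta^*)$ converges weakly in $C(\Theta)$ to a Gaussian process.

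The uniform ergodic theorem holds for dominated families that are continuous in a compact parameter (Ranga Rao (1962)). Applied to (3), it gives
$$W_n(g_\theta)=\nu_n(g_\theta^*)+o_{\mathbb P}(1),\qquad V_n(g_\theta)=\|g_\theta^*\|_2^2+o_{\mathbb P}(1),$$
uniformly in $\theta$. By A3 and compactness, $\inf_\theta\|g_\theta^*\|_2>0$. Hence $T_n\Rightarrow\mathcal G^2$ in $C(\Theta)$.

(c) Dropping the constraints on $\alpha$, $\beta$, and $\lambda$ shows that $QLR_n\le\sup_{\mathcal S}T_n$ with probability tending to one.

Conversely, fix a nonzero $g\in\mathcal N_q$ and regress $Y_t$ on $(Z_t,g(X_t))$. The coefficients tend to $(\alpha^*,\beta^*,0)$ in probability, so the fitted function belongs to the model with probability tending to one. On that event $QLR_n\ge T_n(g)$. Parameters of networks are dense in $\Theta$. Taking increasing finite sets of them and using the tightness of $T_n$, we obtain $QLR_n=\sup_{\mathcal S}T_n+o_{\mathbb P}(1)$. ■

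Parts (b) and (c) use only the asymptotic equicontinuity of $\nu_n$ and $E[(1+U_t^2)F(X_t)^2]<\infty$.

**Proof of Lemma 2:** Let $\mathcal C_q$ be the closure of the functions (2). It is invariant under $g\mapsto g(t\,\cdot)$ for $0<t\le1$. By Lemma 1 with $\Delta=[-1,1]$, its unit sphere consists of analytic functions and is compact under locally uniform convergence of all derivatives.

(i) The order of vanishing at $0$ is bounded on this sphere, since otherwise some limit point would have a zero Taylor series. If $g$ vanishes to order exactly $j$, then $t^{-j}g(ts)$ tends to a nonzero multiple of $s^j$ as $t\downarrow0$. So $K$ is the largest order of vanishing, and it is finite. Compactness now gives, for $g\in\mathcal C_q$,
$$\|g\|\le C\max_{j\le K}|g^{(j)}(0)|,\qquad|g^{(j)}(0)|\le C_j\|g\|\quad(j\ge0).\tag{7}$$
Consequently
$$\|g(t\,\cdot)\|\ge ct^K\|g\|,\qquad0<t\le1.\tag{8}$$

Write $p_j:=\sum_i\lambda_ia_i^j$. By (7), the following property holds for $K'=K$:
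$$|p_j|\le C_j\max_{l\in\mathcal E,\,l\le K'}|p_l|\quad\text{for all }j\in\mathcal E,\ \lambda\in\mathbb R^q,\ a\in[-1,1]^q.\tag{9}$$
Conversely, (9) passes to limits and implies that no nonzero member of $\mathcal C_q$ vanishes to order above $K'$. Thus $K$ is the least $K'$ satisfying (9), and it depends only on $\mathcal E$ and $q$.

For distinct positive $a_i$, the matrix $[a_i^{m_l}]_{i,l\le q}$ is nonsingular. We can therefore arrange $p_{m_1}=\dots=p_{m_{q-1}}=0\ne p_{m_q}$, which gives $K\ge m_q$.

(ii) We verify (9) with $K'=m_q$. It is immediate for $q=1$, and it follows from Lemma A1 if $\phi$ is even or odd. If $m_q=q+1$, use the linear recurrence for $p_j$ with characteristic polynomial $\prod_i(z-a_i)$, whose coefficients are bounded.

(iii) We first show that
$$|g(s)|\le C\|g\|\,|s|^K,\qquad g\in\mathcal C_q,\quad|s|\ge1,\tag{10}$$
assuming only that $\phi$ and each of its derivatives are $O(1+|u|)$. Under this assumption a polynomial part $\phi^\pm$ must be zero. Hence either $\phi$ is even or odd, or $\mathcal E$ contains infinitely many integers of each parity. In the first case we take all $a_i\ge0$, which loses nothing.

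*Reduction.* It suffices to prove (10) for functions (2) with $\max_i|a_i|=1$. Indeed, any other nonzero such function is $g=\tilde g(t\,\cdot)$, where $0<t<1$ and $\tilde g$ has this form. If $t|s|\ge1$, then (8) gives $|g(s)|\le C\|\tilde g\|(t|s|)^K\le C\|g\||s|^K$. If $t|s|<1$, then $g(|s|\,\cdot)\in\mathcal C_q$, and (8) gives $|g(s)|\le\|g(|s|\,\cdot)\|\le C|s|^K\|g\|$.

*Induction.* We use induction on $q$, starting from the zero function at $q=0$. Note that $K$ is nondecreasing in $q$. Take any sequence of nonzero functions $g_n$ with $\max_i|a_{i,n}|=1$. It is enough to prove (10) along a subsequence. We may assume that the weights of each $g_n$ are distinct and that they converge.

Write $g_n=h_n+r_n$, where $r_n$ collects the units whose weights tend to zero. There are at most $q-1$ of them. Group the other units by their limit $a\ne0$. In each group, use as a basis the successive divided differences of $\phi(as)$ in the weight. The difference of order $l\le q-1$ tends locally uniformly to $s^l\phi^{(l)}(as)/l!$. For $|s|\ge1$ its absolute value is at most $C|s|^{l+1}\le C|s|^K$.

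Let $b_n$ be the coefficient vector of $h_n$ in this basis, and put $N_n:=\max(|b_n|,\|r_n\|)$. By the induction hypothesis, $|g_n(s)|\le CN_n|s|^K$ for $|s|\ge1$. It remains to show that $\|g_n\|\ge cN_n$ along a subsequence.

*No cancellation.* Pass to a subsequence on which $b_n/N_n\to b$, $h_n/N_n\to h$, and $r_n/N_n\to r$. Write $r_n=\tilde r_n(t_n\cdot)$ with $\tilde r_n\in\mathcal C_q$ and $0<t_n\to0$. By (7) and (8), $|r_n^{(j)}(0)|\le C_jt_n^{j-K}\|r_n\|$. So $r$ is a polynomial.

If $b=0$, then $\|h+r\|=\|r\|=1$. If $b\neq0$, then for $j\ge2$,
$$h^{(j)}(0)=c_j\sum_{a\ne0}Q_a(j)a^j,\qquad Q_a(j):=\sum_lb_{a,l}a^{-l}\binom jl,$$
and the polynomials $Q_a$ are not all zero. The sum equals $\sum_{a>0}(Q_a+Q_{-a})(j)a^j$ for even $j$, and $\sum_{a>0}(Q_a-Q_{-a})(j)a^j$ for odd $j$. At least one of these exponential polynomials is nontrivial, and both are if all weights are nonnegative. A nontrivial one is nonzero for all large $j$, because its leading term dominates.

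Hence $h^{(j)}(0)\ne0$ for infinitely many $j$, so $h+r\ne0$. In both cases $\|g_n\|/N_n\to\|h+r\|>0$, which proves (10).

*Several predictors.* Let $R:=\max(1,\max_\Delta|\delta|)$, let $g\in\mathcal N_q$ have $\|g\|=1$, and let $d$ and $v$ be unit vectors. Applying (10) to $s\mapsto g(sd/R)$ gives the first bound.

For the second, put $\mathcal D\phi(u):=u\phi'(u)$. This function has the same set $\mathcal E$ as $\phi$, and hence the same $K$. By A5(i), it and its derivatives are $O(1+|u|)$. The function $s\mapsto s\,v'\nabla g(sd/R)$ has the form (2) with $\mathcal D\phi$ in place of $\phi$, and its norm is bounded by Lemma 1. Now apply (10) and divide by $|s|$. Both bounds hold on bounded sets by Lemma 1, and they pass to the closure $\mathcal S$. ■

**Proof of Theorem 2:** (i) Choose a coordinate $i$ with $E|X_{t,i}|^{2K}=\infty$. Since $0\in\operatorname{int}\Delta$, there are $g_j\in\mathcal N_q$ with $g_j(x)\to x_i^K$ pointwise. Each $g_j$ grows at most linearly, so $\|g_j\|_2<\infty$. By Fatou's lemma, $\|g_j\|_2\to\infty$.

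The unit vectors $e_j:=g_j/\|g_j\|_2$ tend to zero pointwise, and hence weakly in $L^2$. Thus $\|e_j-e_j^*\|_2\to0$. By A5(ii), $E[U_t^2e_l^*(X_t)e_j^*(X_t)]\to0$ as $j\to\infty$ for each $l$, and the variances of the $\mathcal G(e_j)$ are bounded away from zero.

Pass to a subsequence on which all pairwise correlations are at most $1/2$. By Slepian's inequality, $\max_{j\le J}\mathcal G(e_j)^2\to\infty$ in probability as $J\to\infty$. For fixed $J$, the martingale central limit theorem and (3) give $\max_{j\le J}T_n(e_j)\Rightarrow\max_{j\le J}\mathcal G(e_j)^2$. As in part (c) of the proof of Theorem 1, $QLR_n\ge\max_{j\le J}T_n(e_j)$ with probability tending to one. Let $J\to\infty$.

(ii) Here $\ell(x)\le C\log(e+|x|)$, and $F(x)\le C(1+|x|)^K$ by Lemma 2(iii). So A4 holds and Theorem 1 applies.

(iii) Necessity follows from (i). Suppose that $E|X_t|^{2K}<\infty$. Then $E[(1+U_t^2)F(X_t)^2]<\infty$, so only the asymptotic equicontinuity of $\nu_n$ needs proof. By continuity, all suprema may be taken over a countable dense set of networks in $\mathcal S$.

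If a sum of two independent vectors is in $L^{2K}$, so is each summand. Hence $\zeta_t$ and every $A_j\eta_t$ are in $L^{2K}$. On the finite-dimensional space of row vectors $a$ with $a\eta_t\in L^{2K}$, we have $\|a\eta_t\|_{2K}\le C|a|$. It follows that $X_t^{(l)}:=\zeta_t+\sum_{1\le j<l}A_j\eta_{t-j}$ satisfies
$$\|X_t-X_t^{(l)}\|_{2K}\le C/l.$$
Let $\nu_n^{(l)}(g):=n^{-1/2}\sum_tU_tg(X_t^{(l)})$. Its summands are centered, and they are IID along each residue class modulo $l$.

A definable family of sets in an o-minimal structure has finite VC dimension (van den Dries (1998, chapter 5)). So the classes $\{ug(x)\}$ and $\{u[g(x)-g(y)]\}$, indexed by the networks $g$, are VC-subgraph. For IID data, a VC-subgraph class with a square-integrable envelope is Donsker. Moreover, the expected supremum of its empirical process is at most the $L^2$ norm of the envelope times a constant depending only on the VC dimension (van der Vaart and Wellner (1996, theorems 2.5.2, 2.6.7, and 2.14.1)).

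By Lemma 2(iii), the second class has envelope $C|u|(1+|x|+|y|)^{K-1}|x-y|$. Evaluated at $(U_t,X_t^{(2l)},X_t^{(l)})$, this has $L^2$ norm at most $C/l$, by A6(i) and Hölder's inequality. Splitting the sample into $2l$ residue classes gives
$$E\sup_g|\nu_n^{(2l)}(g)-\nu_n^{(l)}(g)|\le C(2l)^{1/2}/l.$$
Summing over $l,2l,4l,\dots$ yields $E\sup_g|\nu_n(g)-\nu_n^{(l)}(g)|\le Cl^{-1/2}$ for all $n$.

For fixed $l$, the Donsker property makes $\nu_n^{(l)}$ asymptotically equicontinuous in the $L^2$ distance. By dominated convergence, it is so in $\theta$ as well. Letting $l\to\infty$ completes the proof. ■

Before proving Theorem 3, we give two more supplementary lemmas, both under its conditions. Put $m:=m_1$ and $h(s):=H(e^s)$. Fix $r$ with $2<r<\min(3,r_0,\gamma)$. Write $\delta=\varepsilon e^{-s}$ with $\varepsilon=\pm1$, so that $s$ ranges over a half-line for each sign. Define
$$\phi_{\varepsilon,s}(x):=\phi(\varepsilon e^{-s}x),\qquad v_{\varepsilon,s}:=\|\phi_{\varepsilon,s}^*\|_2,\qquad f_{\varepsilon,s}:=\phi^*_{\varepsilon,s}/v_{\varepsilon,s}.$$
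We omit $\varepsilon$ when it plays no role.

We use two standard facts on regular variation (Bingham, Goldie, and Teugels (1987, chapter 1)). Potter's bounds give, for each $\iota>0$ and $s\le s'$,
$$ce^{-(\gamma+\iota)(s'-s)}\le h(s')/h(s)\le Ce^{-(\gamma-\iota)(s'-s)}.\tag{11}$$
If $w$ is continuous and $|w(u)|\le C\min(|u|^a,|u|^b)$ with $0\le b<\gamma<a$, Karamata's theorem gives
$$E[w(e^{-s}X_t)]/h(s)\to\int w\,d\mu\quad\text{as }s\to\infty.\tag{12}$$

**Lemma B1:** *Let $\rho:=E[f_{\varepsilon,s}(X_t)f_{\varepsilon',s'}(X_t)]$.*

*(i) We have $ch(s)\le v_s^2\le Ch(s)$. For $0\le j\le3$, $\|\partial_s^jf_s\|_2\le C$ and $\|\partial_s^jf_s\|_r\le Ch(s)^{1/r-1/2}$.*

*(ii) $\|\partial_sf_{\varepsilon,s}\|_2\to\omega_\varepsilon\in(0,\infty)$ as $s\to\infty$.*

*(iii) $|\rho|\le Ce^{-c|s-s'|}$.*

*(iv) For each $\tau_0>0$ there are $s_0$ and $c>0$ such that $|\rho|\le1-c$ for $s,s'\ge s_0$ and $\varepsilon,\varepsilon'\in\mathcal B$, unless $\varepsilon=\varepsilon'$ and $|s-s'|\le\tau_0$.*

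**Proof of Lemma B1:** (i) With $\mathcal D:=u\,d/du$, we have $\partial_s^j\phi_s(x)=(-1)^j(\mathcal D^j\phi)(\varepsilon e^{-s}x)$. By A7(iv), $|\mathcal D^j\phi(u)|\le C\min(|u|^m,|u|)$ for $j\le3$. Thus $s\mapsto\phi_s$ is $C^3$ in $L^r$, and (12) gives
$$\|\partial_s^j\phi_s\|_2^2+\|\partial_s^j\phi_s\|_r^r\le Ch(s).$$
Since $\gamma<2m$, the functions $h(s)^{-1/2}\partial_s^j\phi_s$ tend to zero pointwise, and hence weakly in $L^2$. Their affine projections therefore tend to zero, in $L^r$ as well as in $L^2$. So $v_s^2/h(s)\to\int\phi(\varepsilon x)^2\mu(dx)>0$. For bounded $s$, A3 keeps $v_s$ away from zero. The remaining bounds follow from the quotient rule.

(ii) Differentiate the identity $\int\phi(\varepsilon e^\tau x)^2d\mu=e^{\gamma\tau}\int\phi(\varepsilon x)^2d\mu$ at $\tau=0$. This gives $\int(\phi\,\mathcal D\phi)(\varepsilon x)d\mu=(\gamma/2)\int\phi(\varepsilon x)^2d\mu$. By (12) and the negligibility of the projections,
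$$\|\partial_sf_s\|_2^2=\frac{\|\partial_s\phi_s^*\|_2^2}{v_s^2}-\frac{E[\phi_s^*\,\partial_s\phi_s^*]^2}{v_s^4}\to\omega_\varepsilon^2.$$
If the limit were zero, equality in the Cauchy–Schwarz inequality would make $\mathcal D\phi$ proportional to $\phi$ on a half-line. By analyticity $\phi$ would be a monomial, contrary to A2.

(iii) Let $s\le s'$ and $y:=e^{(s+s')/2}$. We have $\rho=E[f_s\phi_{s'}]/v_{s'}$. Splitting at $|X_t|=y$ and using (12), part (i), and Hölder's inequality,
$$|\rho|\le\frac{\|\phi_{s'}1_{|x|\le y}\|_2}{v_{s'}}+C\|f_s1_{|x|>y}\|_2\le C\Big\{\frac{(ye^{-s'})^{2m}H(y)}{h(s')}\Big\}^{1/2}+C\Big\{\frac{H(y)}{h(s)}\Big\}^{1/2-1/r}.$$
Both terms decay exponentially in $s'-s$, by (11) and $\gamma<2m$.

(iv) By (iii), we may assume that $\tau:=s'-s$ is bounded. As $s\to\infty$, $\rho$ tends to the normalized inner product in $L^2(\mu)$ of $\phi(\varepsilon x)$ and $\phi(\varepsilon'e^{-\tau}x)$. By (i), the convergence is locally uniform in $\tau$.

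If the limit is $\pm1$, these two analytic functions are proportional, so $(\varepsilon\varepsilon'e^{-\tau})^j$ is constant on $\mathcal E$. This forces $\tau=0$. It also forces $\varepsilon=\varepsilon'$ unless $\phi$ is even or odd, in which case $\mathcal B$ has only one element. Compactness in $\tau$ finishes the proof. ■

Let $G_\varepsilon(s)$ be the centered Gaussian process with covariance $\rho$.

**Lemma B2:** *Fix a sufficiently large $s_0$. If $a\to\infty$, $u>0$, and $u^2=2\log a+x+o(1)$, then*
$$\mathbb P\Big[\max_{\varepsilon\in\mathcal B}\ \sup_{s_0\le s\le a}|G_\varepsilon(s)|\le u\Big]\to\exp(-\kappa e^{-x/2}/\pi).$$

**Proof of Lemma B2:** We use two results from Leadbetter, Lindgren, and Rootzén (1983, chapters 8 and 11). First, let $\tilde G$ be stationary Gaussian with mean zero and covariance $e^{-\tau^2/2}$. If $T\to\infty$ and $Te^{-u^2/2}\to z$, then $\mathbb P[\sup_{[0,T]}|\tilde G|\le u]\to e^{-z/\pi}$. Second, take two standardized Gaussian vectors with correlations $\rho_{ij}$ and $\tilde\rho_{ij}$. Their probabilities of lying in the cube $[-u,u]^d$ differ by at most
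$$C\sum_{i<j}|\rho_{ij}-\tilde\rho_{ij}|(1-\bar\rho_{ij}^2)^{-1/2}\exp\{-u^2/(1+\bar\rho_{ij})\},\qquad\bar\rho_{ij}:=\max(|\rho_{ij}|,|\tilde\rho_{ij}|).\tag{13}$$

Parameterize each curve $f_{\varepsilon,s}$, $s_0\le s\le a$, by its arc length in $L^2$. By Lemma B1(ii), its length is $(\omega_\varepsilon+o(1))a$. Independent copies of $\tilde G$ on intervals of these lengths give the asserted limit, so it suffices to compare $G$ with them.

Take equally spaced grids in arc length that include the endpoints and have mesh $\varrho\asymp u^{-6/5}$. By Lemma B1(i), $\partial_s^2G_\varepsilon$ has bounded variance and is Lipschitz in $L^2$. The Dudley and Borell inequalities then give uniformly sub-Gaussian suprema on unit intervals, so $\sup_{[s_0,a]}|\partial_s^2G_\varepsilon|=O_{\mathbb P}(u)$. The first derivative vanishes at an interior maximum. Passing to the grid therefore changes the supremum by $O_{\mathbb P}(\varrho^2u)=o_{\mathbb P}(1/u)$, which is negligible. The same holds for $\tilde G$.

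It remains to bound (13). There are $O(a/\varrho)$ grid points, and $e^{-u^2/2}\asymp1/a$. We divide the pairs into three groups.

First take pairs on the same curve with $|s-s'|\le\tau_0$, at arc distance $\tau$. The curvature is bounded, so both correlations equal $1-\tau^2/2+O(\tau^3)$. For small fixed $\tau_0$, each term is at most $Ca^{-1}\tau^2e^{-cu^2\tau^2}$. These pairs contribute at most
$$C\varrho^{-1}\sum_{j\ge1}(j\varrho)^2e^{-cu^2j^2\varrho^2}\le C\varrho^{-2}u^{-3}\to0.$$

Next take the other pairs with $|s-s'|\le A\log a$, where $A$ is a large constant. By Lemma B1(iv), $\bar\rho_{ij}\le1-c$ once $s_0$ is large. Their contribution is $O(\varrho^{-2}a^{1-2/(2-c)}\log a)\to0$.

For the remaining pairs, Lemma B1(iii) gives $\bar\rho_{ij}\le Ca^{-3}$ if $A$ is large enough. They contribute $O(\varrho^{-2}a^{-1})\to0$. ■

**Proof of Theorem 3:** For a large constant $B$, choose $a_n$ and $b_n$ with $nh(a_n)\sim(\log n)^B$ and $nh(b_n)\to1$. By (11),
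$$a_n\sim b_n\sim\gamma^{-1}\log n,\qquad b_n-a_n=O(\log\log n).$$
Put $S_n:=\sigma_*^{-1}\max_{\varepsilon\in\mathcal B}\sup_{s_0\le s\le a_n}|\nu_n(f_{\varepsilon,s})|$. We find the law of $S_n^2$ in (a), and show in (b) to (d) that $QLR_n=S_n^2+o_{\mathbb P}(1)$. We repeatedly use the following consequence of the fundamental theorem of calculus. For a $C^1$ process $\Xi$ on an interval $I$ of length at most one, and for $p\ge1$,
$$\big\|\sup_I|\Xi|\big\|_p\le\sup_I\|\Xi\|_p+\sup_I\|\partial_s\Xi\|_p.\tag{14}$$

(a) By (14) and Lemma B1(i), $\sup_{[s_0,a_n]}|\nu_n(\partial_sf_s)|=O_{\mathbb P}(a_n^{1/2})$, and likewise for $\partial_sG$. Passing to a grid of mesh $(\log n)^{-2}$ thus changes either supremum by $o_{\mathbb P}(1/\log n)$. The grid has $d=O(\log^3n)$ points.

Let $u^2=2\log\log n+x+o(1)$ with $u>0$. Take a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put
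$$\Gamma(y):=\prod_{i\le d}\chi\big((|y_i|-u)\log n\big).$$
The remainder in its second-order Taylor expansion, for an increment $z$, is at most $C(d\log n)^3|z|^r$. Following Lindeberg, replace the summands $n^{-1/2}\sigma_*^{-1}U_t(f_{\varepsilon,s}(X_t))_{\text{grid}}$ one at a time by Gaussian vectors with the same covariance. By A7(ii) and Lemma B1(i), this changes $E\Gamma$ by at most
$$C(d\log n)^3d^{r/2}\{nh(a_n)\}^{1-r/2},$$
which tends to zero for large $B$. The function $\Gamma$ lies between the indicators of the cubes with half-widths $u$ and $u+1/\log n$. Also $u^2=2\log a_n+x+2\log\gamma+o(1)$. Lemma B2 therefore gives
$$\mathbb P[S_n^2-2\log\log n\le x]\to\exp\{-\kappa e^{-x/2}/(\pi\gamma)\}.$$

(b) Let $R_n(a):=\max_{\varepsilon=\pm1}\sup_{s\le a}\{|P_nf_s^2-1|+|P_n(f_sZ)|\}$. The averages $P_nf_s^2-1$ and $P_n(f_sZ)$ are centered, as are their $s$-derivatives. For centered IID variables, the von Bahr–Esseen inequality (see Petrov (1995)) gives $\|P_ne\|_{r/2}\le Cn^{2/r-1}\|e\|_{r/2}$. Apply this with (14) and Lemma B1(i), and sum over unit intervals using (11). We obtain
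$$\|R_n(a)\|_{r/2}\le C\{nh(a)\}^{-(1-2/r)}.\tag{15}$$
By (3), uniformly in $s\le a$,
$$|W_n(f_s)-\nu_n(f_s)|\le R_n(a)O_{\mathbb P}(1),\qquad|V_n(f_s)-1|\le R_n(a)+R_n(a)^2O_{\mathbb P}(1),\tag{16}$$
where the $O_{\mathbb P}(1)$ factors do not depend on $a$. The same inequality gives $\hat\sigma_{n,0}^2-\sigma_*^2=O_{\mathbb P}(n^{2/r-1})$.

(c) Take $B(1-2/r)\ge1$, so that $R_n(a_n)=O_{\mathbb P}(1/\log n)$. If $\phi$ is even or odd, the two signs give the same $T_n$. Hence (a) and (16) yield
$$\max_{\varepsilon=\pm1}\ \sup_{s_0\le s\le a_n}T_n(f_{\varepsilon,s})=S_n^2+o_{\mathbb P}(1).$$
On this range, the unrestricted least squares output weight is $W_n(f_s)/\{n^{1/2}v_sV_n(f_s)\}$. It tends to zero uniformly in probability, because $nv_s^2\ge c(\log n)^B$. Since $\sup_s|P_n(Z\phi_s)|=O_{\mathbb P}(1)$, the fitted $(\alpha,\beta)$ tends uniformly to $(\alpha^*,\beta^*)$. All these fits therefore belong to the model with probability tending to one.

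(d) It remains to show that the other values of $s$ contribute at most $\log\log n$, with probability tending to one. Given $\epsilon>0$, use (11), (15), and (16) to choose a constant $L$ such that $\inf_{s\le b_n-L}V_n(f_s)\ge1/2$ with probability at least $1-\epsilon$ for large $n$. On this range $\sup|W_n(f_s)-\nu_n(f_s)|=O_{\mathbb P}(1)$.

For centered IID variables, Rosenthal's inequality (see Petrov (1995)) bounds $E|n^{1/2}P_ne|^r$ by $C(\|e\|_2^r+n^{1-r/2}\|e\|_r^r)$. So for $j=0,1$ and $s\le b_n-L$,
$$E|\nu_n(\partial_s^jf_s)|^r\le C\big[1+\{nh(s)\}^{1-r/2}\big]\le C.$$
The ranges $s\le s_0$ and $a_n\le s\le b_n-L$ are covered by $O(\log\log n)$ unit intervals. By (14), on the event above, the supremum of $T_n$ over them is $O_{\mathbb P}((\log\log n)^{2/r})=o_{\mathbb P}(\log\log n)$.

Finally, let $s\ge b_n-L$ and $D_n(s):=n^{1/2}W_n(\phi_s)$. The reduction in the sum of squares is at most $2\sup_{\lambda\in\Lambda}|\lambda|\,|D_n(s)|$, and $D_n(s)\to0$ as $s\to\infty$. Conditioning on the predictors gives $E[\partial_sD_n(s)]^2\le\sigma_*^2n\|\partial_s\phi_s\|_2^2$. Hence, by (11),
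$$E\sup_{s\ge b_n-L}|D_n(s)|\le C\int_{b_n-L}^\infty\{nh(s)\}^{1/2}ds=O(1).$$
Since $\epsilon$ is arbitrary and $S_n^2=2\log\log n+O_{\mathbb P}(1)$, we conclude that $QLR_n=S_n^2+o_{\mathbb P}(1)$. ■

**Proof of Corollary 1:** We use the two-copy argument of Hoeffding (1952). Let $d_n:=2\log\log n$ under A7 and $d_n:=0$ otherwise. Let $\mathcal L$ be the limiting distribution function of $QLR_n-d_n$. It is continuous. For (1), this holds because the supremum of the absolute value of a bounded, separable, centered Gaussian process with unit variance has no atoms (Chernozhukov, Chetverikov, and Kato (2014)).

The data $(\xi_t,X_t)$ satisfy the assumptions of the same theorem as $(Y_t,X_t)$, with the same limit. Take two independent sequences of $\xi$'s and keep the predictors common to both. The two score processes are uncorrelated. Apply the martingale central limit theorem, or the replacement in part (a) of the proof of Theorem 3, to the pair. Their Gaussian counterparts are independent, so the probability that both statistics are at most $d_n+x$ tends to $\mathcal L(x)^2$.

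Thus $\mathbb P[QLR_n^\circ\le d_n+x\mid X_1,\dots,X_n]$ has mean tending to $\mathcal L(x)$ and variance tending to zero. Monotonicity and the continuity of $\mathcal L$ make the convergence uniform in $x$. ■
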